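# Maximum entropy models for copula spectral densities: uniqueness, mixing and a Burg-type estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth, positive spectral density singles out one process, the Gaussian one, which maximizes entropy and is approached by autoregressive fits. We establish a counterpart for copula spectral densities. Suppose that the lag-$h$ copulas have densities $c_h$ with $\sum_h h\|c_h-1\|_\infty<\infty$, and that the spectrum is a proper mixture of the white noise spectrum and the spectrum of a process with finite entropy rate. Then exactly one stationary process with uniform margins and this spectrum has maximal entropy. It has finite past–future information, is $\beta$-mixing, and has only pairwise interactions. The dependence is not required to be weak. On a finite grid of quantile levels we derive the assumptions from geometric decay of cumulants and a non-degeneracy condition, which covers standard ARMA, GARCH(1,1) and EGARCH(1,1) models with Gaussian innovations. In both settings, under the cumulant condition, Markov chains of slowly growing complexity fitted to the ranks of the data converge to the maximum entropy process, and their copula spectra converge in $L^1$.

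## 1. Introduction

Classical spectral analysis provides models as well as diagnostics. Among all processes with given autocovariances up to lag $p$, a Gaussian AR($p$) process has the largest entropy rate (Burg [6], Choi and Cover [8]). Autoregressive fits of growing order recover the spectral density (Berk [1]). If that density is smooth and positive, the limiting Gaussian process has finite information between past and future and is $\beta$-mixing (Ibragimov and Rozanov [15]).

Covariances miss many features of non-linear dynamics. This has led to spectra based on distributions and quantiles; see Hong [14], Li [19], Hagemann [13], Dette et al. [9], Kley et al. [16] and Goto et al. [12]. Birr, Kley and Volgushev [3] turned copula spectral densities into a graphical check that shows where a parametric model disagrees with the data. For S&P 500 returns from 1966 to 1970 their plots reject all four candidate classes. This raises a question that diagnostics cannot answer: which model does the copula spectrum itself propose?

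Maximizing entropy is the natural answer, and in finite dimension it leads to exponential families of copulas (Sei and Yano [23]). For a time series there is an obstacle. The entropy rate is affine rather than strictly concave, so a maximizer need not be unique. It could also be a non-ergodic mixture, none of whose sample paths has the prescribed spectrum.

The closest earlier work concerns the inverse problem of statistical mechanics. Kuna, Lebowitz and Speer [18] obtain a maximum entropy measure with pair interactions on a finite set of sites, at densities below the limit of realizability. Koralov [17] treats the infinite lattice when the density and the correlations are small. Frommer, Hanke and Jansen [10] prove uniqueness of a pair potential that is assumed to exist, and Frommer, Kuna and Tsagkarogiannis [11] give a series expansion for it. Ruelle [21] excludes phase coexistence on $\mathbb Z$ when the interactions satisfy $\sum_h h\|J_h\|_\infty<\infty$. In our problem, however, the interactions are unknown.

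We show that the same summability condition can be imposed on the observable copulas instead. Together with an analogue of strict positivity of the spectrum, it forces the maximizer to be unique and $\beta$-mixing, for all quantile levels at once and with no smallness assumption. On a finite grid of levels, as used in [3], we show that both conditions hold for every non-degenerate process satisfying the cumulant assumption of that paper. Finally, we prove consistency of a rank-based version of Burg's estimator.

Two ideas in the proofs come from physics: the entropy–energy argument for domain walls (see Simon and Sokal [25]), and the bound on mutual information by boundary energy (Wolf et al. [26]). We use them without any decay estimate for the interactions. This is possible because cutting a process into independent pieces changes its copula spectrum by an amount that depends only on that spectrum.

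Section 2 describes the models and Section 3 states the results. The proofs follow the references.

## 2. Description of the models

### 2.1. Copula spectral densities and entropy

Let $(X_t)_{t\in\mathbb Z}$ be strictly stationary with continuous marginal distribution function $F$. Put $U_t=F(X_t)$ and let $C_h$ be the distribution function of $(U_h,U_0)$. The copula spectral density is
$$
f_{\boldsymbol\tau}(\omega)=\frac1{2\pi}\sum_{h\in\mathbb Z}\big(C_h(\tau_1,\tau_2)-\tau_1\tau_2\big)e^{-ih\omega},\qquad \boldsymbol\tau=(\tau_1,\tau_2).
$$
Prescribing $f$ is the same as prescribing all $C_h$. If $C_h$ has a density $c_h$, we write $\gamma_h=c_h-1$. This function is *centred*, meaning that it integrates to zero in each argument. We write $\langle\cdot,\cdot\rangle$ for the integral of a product over $[0,1]^2$.

Let $\mathcal S$ be the set of stationary laws on $[0,1]^{\mathbb Z}$ with uniform margins, and let $\mathcal M\subset\mathcal S$ consist of those with lag copulas $C_h$. For $R\in\mathcal S$, we write $\gamma_h(R)$ for its lag-$h$ copula density minus one, and $R_\Lambda$ for the law of $U_\Lambda=(U_t)_{t\in\Lambda}$. With $D(\cdot\|\cdot)$ the Kullback–Leibler divergence and $\lambda$ Lebesgue measure on $[0,1]$, put
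$$
D_n(R)=D(R_{[1,n]}\|\lambda^n),\qquad I(R)=\lim_n \frac{D_n(R)}n=\sup_n\frac{D_n(R)}n .
$$
The entropy rate is $-I(R)$, so maximizing entropy means minimizing $I$. We also use the symmetrized divergence $\Delta(R,R')=D(R\|R')+D(R'\|R)$.

A *grid* $\mathcal T=\{\tau_1<\dots<\tau_K\}\subset(0,1)$ divides $(0,1]$ into left-open cells. Let $\bar R$ be the law obtained from $R$ by redrawing each $U_t$ independently and uniformly within its cell. If $P$ is the law of $(F(X_t))_t$, we write $\bar\gamma_h=\gamma_h(\bar P)$. These step functions are always defined, and they carry the same information as $f$ on $\mathcal T^2$. When $\gamma_h$ exists, $\bar\gamma_h$ consists of its cell averages.

### 2.2. Pairwise processes and Burg fits

Call $R\in\mathcal S$ *pairwise* if there are integrable centred functions $J_1,J_2,\dots$ on $[0,1]^2$ with the following property. For each finite interval $\Lambda\subset\mathbb Z$ and almost every value $x$ of $U_{\Lambda^c}$, the conditional density of $U_\Lambda$ is
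$$
\exp\Big\{\sum_{s<t\text{ in }\Lambda}J_{t-s}(u_t,u_s)+\sum_{t\in\Lambda}z_t(u_t)\Big\},
$$
where the $z_t$ are integrable and may depend on $\Lambda$ and $x$. This is an infinite-order version of Besag's auto-models [2]. For a Gaussian autoregression, $J_h(u,v)$ is a multiple of $\Phi^{-1}(u)\Phi^{-1}(v)$.

To obtain a parametric class, fix a grid and an order $p$. Let $\theta=(\mu,J_1,\dots,J_p)$ consist of centred step functions on the grid, with $\mu$ a function of one variable, and put $J_h=0$ for $h>p$. Define
$$
\phi_\theta=\mu(U_0)+\sum_{h=1}^pJ_h(U_h,U_0),\qquad \Psi(\theta)=\sup_R\{\mathbb E_R\phi_\theta-I(R)\},\tag{1}
$$
where $R$ ranges over all stationary laws.

We use the following standard consequences of the Perron–Frobenius theorem (see [22]). The function $\Psi$ is convex and differentiable. The supremum is attained at a single law $Q^\theta$, a geometrically mixing Markov chain of order $p$. The derivative of $\Psi$ in direction $\theta'$ is $\mathbb E_{Q^\theta}\phi_{\theta'}$. For $n\ge2p$, the density of $Q^\theta_{[1,n]}$ is the step function
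$$
\exp\Big\{\sum_t\mu(u_t)+\sum_{s<t}J_{t-s}(u_t,u_s)-n\Psi(\theta)+\alpha(u_1,\dots,u_p)+\alpha'(u_{n-p+1},\dots,u_n)\Big\},\tag{2}
$$
with bounded $\alpha,\alpha'$ that do not depend on $n$.

The *Burg fit* to centred step functions $g_1,\dots,g_p$ is a law $Q^\theta\in\mathcal S$ with $\gamma_h(Q^\theta)=g_h$ for $h\le p$. By (1), if it exists, it is the unique minimizer of $I$ under these constraints.

Given data $X_1,\dots,X_n$ with empirical distribution function $\hat F_n$, we proceed as follows.

1. For $h\le p$, compute the histogram density of the pairs $(\hat F_n(X_{t+h}),\hat F_n(X_t))$ on the grid.
2. Centre it in both arguments to obtain $\hat\gamma_h$.
3. Minimize the convex function $\Psi(\theta)-\sum_{h\le p}\langle J_h,\hat\gamma_h\rangle$. A minimizer yields the Burg fit $\hat Q_n$ to $\hat\gamma_1,\dots,\hat\gamma_p$.

## 3. Formal justification of the models

To treat all quantile levels simultaneously we use two assumptions.

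**(S)** The copula densities exist and $\sum_{h\ge1}h\|\gamma_h\|_\infty<\infty$.

**(R)** There are $\varepsilon>0$ and $R'\in\mathcal S$ with $I(R')<\infty$ and $\gamma_h(R')=(1+\varepsilon)\gamma_h$ for all $h\ge1$.

On a grid $\mathcal T$ they will be replaced by the following.

**(C)** For each $m$ there are $K_m<\infty$ and $\rho_m\in(0,1)$ such that, for all intervals $A_j$ and times $t_j$,
$$
\big|\operatorname{cum}(\mathbb I\{X_{t_1}\in A_1\},\dots,\mathbb I\{X_{t_m}\in A_m\})\big|\le K_m\rho_m^{\max_{i,j}|t_i-t_j|}.
$$

**(N)** The matrix $(f_{(\tau_i,\tau_j)}(\omega))_{i,j\le K}$ is positive definite for every $\omega$, and every finite sequence of cells has positive probability.

**Remark 3.1.** Assumption (R) says that $f$ is a proper mixture of the i.i.d. spectrum and the copula spectrum of a process with finite entropy rate. A classical spectral density has a decomposition with a white noise part exactly when it is bounded away from zero. If each observation of a process with $I<\infty$ is replaced, independently and with any probability in $(0,1)$, by a fresh draw from $F$, the result satisfies (R). Assumption (C) is the dependence condition of [3, 16]. It follows from geometric strong mixing [16, Proposition 3.1].

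**Example 3.1.**

(a) Let $(U_t)$ be a Markov chain of any finite order whose transition density is bounded away from zero and infinity. Then (S) and (R) hold.

(b) Conditions (C) and (N) hold on every grid for causal Gaussian ARMA processes. They also hold for $X_t=\sigma_tZ_t$, with $Z_t$ i.i.d. standard normal, in the GARCH and EGARCH models
$$
\sigma_{t+1}^2=a_0+a_1X_t^2+a_2\sigma_t^2\qquad(a_0,a_1>0,\ a_2\ge0,\ a_1+a_2<1),
$$
$$
\log\sigma_{t+1}^2=a_0+a_1|Z_t|+a_2Z_t+a_3\log\sigma_t^2\qquad(a_1>|a_2|,\ |a_3|<1).
$$

Our main result is the following.

**Theorem 3.1.** *Assume (S) and (R), and put*
$$
B=8(1+1/\varepsilon)\,(I(R')+1)\sum_{h\ge1}h\|\gamma_h\|_\infty .
$$

*(a) There is exactly one law $Q\in\mathcal M$ of maximal entropy rate.*

*(b) For every interval $\Lambda\subset\mathbb Z$, finite or half-infinite,*
$$
\Delta(Q,\,Q_\Lambda\otimes Q_{\Lambda^c})\le 2B .
$$
*In particular, past and future have finite mutual information, and their joint law is equivalent to the product of their laws. Moreover, $Q$ is $\beta$-mixing.*

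*(c) The law $Q$ is pairwise. It is the only pairwise $R\in\mathcal M$ with $D(R_{[1,n]}\otimes R_{[1,n]^c}\|R)=o(n)$.*

Condition (R) postulates a second process and is not easy to check directly. The next result removes this difficulty on a grid.

**Theorem 3.2.** *Assume (C), and let (N) hold on a grid $\mathcal T$. Then $(\bar\gamma_h)$ satisfies (S) and (R). Among all laws in $\mathcal S$ whose copula spectrum equals $f$ on $\mathcal T^2$, exactly one has maximal entropy rate. It is the $\beta$-mixing pairwise law that Theorem 3.1 associates with $(\bar\gamma_h)$.*

Positive definiteness is necessary for (R) on a grid, since the i.i.d. spectrum is positive definite. Our last result shows that the maximum entropy process can be estimated.

**Theorem 3.3.** *Assume (C). Let $\hat Q_n$ be the Burg fit of order $p_n$ on a grid $\mathcal T_n$ whose shortest cell has length $w_n$, where*
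$$
p_n\to\infty,\qquad p_n^2/(nw_n^7)\to0 .
$$
*Suppose that one of the following holds:*

*(i) (S) and (R) hold, the mesh of $\mathcal T_n$ tends to zero, and $Q$ is the law in Theorem 3.1;*

*(ii) $\mathcal T_n=\mathcal T$ is fixed, (N) holds, and $Q$ is the law in Theorem 3.2.*

*Then $\hat Q_n$ exists with probability tending to one and converges weakly to $Q$ in probability. Its copula spectral density $\hat f$ satisfies*
$$
\sup_{\boldsymbol\tau}\int_{-\pi}^{\pi}|\hat f_{\boldsymbol\tau}(\omega)-f_{\boldsymbol\tau}(\omega)|\,d\omega=o_{\mathbb P}(1),
$$
*where $\boldsymbol\tau$ ranges over $[0,1]^2$ in case (i) and over $\mathcal T^2$ in case (ii).*

**Remark 3.2.** The data need not come from a pairwise process. On a fixed grid, any $p_n\to\infty$ with $p_n=o(\sqrt n)$ is allowed. By uniqueness, $Q$ inherits symmetries of the spectrum. For instance, if $\Im f\equiv0$, then $Q$ is time-reversible in all its finite-dimensional distributions, not only the bivariate ones.

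**Remark 3.3.** Assumption (S) excludes unbounded copula densities, so for the models in Example 3.1(b) we claim results only grid by grid. We do not prove that the interactions of $Q$ are summable, and we obtain no mixing rate. Whether the convergence in Theorem 3.3 is uniform in $\omega$ is also left open.

# Supplement

## 4. Proofs

For a given grid, write $V_t=(\mathbb I\{U_t\le\tau_j\}-\tau_j)_{j\le K}$. Mutual information is denoted by $\operatorname{MI}$.

### 4.1. Proof of Example 3.1

(a) Let the chain have order $m$ and transition density $g$ with values in $[1/M,M]$. Let $p_n$ be the density of $(U_1,\dots,U_n)$. We have $c_h(u,v)=\mathbb E[g(u\mid U_{h-m},\dots,U_{h-1})\mid U_0=v]$. Doeblin's condition therefore makes $\|\gamma_h\|_\infty$ decay geometrically, which gives (S).

Let $E_t$ integrate out the $t$-th coordinate, and put
$$
p_n'=\prod_{t=1}^n\big((1+\delta)\,\mathrm{Id}-\delta E_t\big)\,p_n .
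$$
These functions form a consistent stationary family with uniform margins and bivariate margins $1+(1+\delta)^2\gamma_h$. They satisfy $|p'_n|\le((1+2\delta)M)^n$. So (R) follows if they are positive for some $\delta>0$.

On bounded functions of $m$ variables define
$$
(A_x\nu)(y_1,\dots,y_m)=\nu(x,y_1,\dots,y_{m-1})\,g(y_m\mid x,y_1,\dots,y_{m-1}).
$$
Then $p_n(x_1,\dots,x_n)=\int A_{x_n}\cdots A_{x_1}p_m\,d\lambda^m$. The same formula gives $p_n'$ if $A_x$ is replaced by $A_x'=(1+\delta)A_x-\delta\int A_y\,dy$.

For $\nu>0$, the function $A_{x_m}\cdots A_{x_1}\nu$ is $\nu(x_1,\dots,x_m)$ times a function with values in $[M^{-m},M^m]$. Passing to the $A'_x$ changes it by at most $\delta'\sup\nu$, where $\delta'=((1+2\delta)^m-1)M^m$. Put $L=3M^{2m}$ and choose $\delta$ with $\delta'L\le M^{-m}/2$. Then products of $m$ operators $A'_x$ preserve the cone $\{\nu>0:\sup\nu\le L\inf\nu\}$, which contains $p_m$. Hence $p_n'>0$ for multiples $n$ of $m$, and by consistency for all $n$.

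(b) These processes are geometrically mixing [20, 7], so (C) holds. Their finite-dimensional laws have full support. It remains to show that $\xi_t=a^*V_t$ has a strictly positive spectral density for every $a\in\mathbb C^K\setminus\{0\}$.

In the ARMA case let $\varphi$ be the spectral density of the standardized process. The spectral density of $\xi_t$ is $\sum_{m\ge1}|b_m|^2\varphi^{*m}$, where $b_m$ are its normalized Hermite coefficients. Since $\xi_t$ is bounded and non-constant, $b_m\ne0$ for some $m\ge2$. For such $m$ the convolution power $\varphi^{*m}$ is positive everywhere.

In the volatility models, suppose that the spectral density of $\xi_t$ vanishes at $\omega$. Being smooth and non-negative, it vanishes to second order. By the spectral representation, the $L^2$-limits
$$
\zeta_t=\lim_{\rho\uparrow1}\sum_{j\ge0}(\rho e^{i\omega})^j\xi_{t-j}=-\lim_{\rho\uparrow1}\sum_{j\ge1}(\rho e^{-i\omega})^j\xi_{t+j}
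$$
exist and agree. Past and future are conditionally independent given $\sigma_{t+1}$, so $\zeta_t=\psi(\sigma_{t+1})$ for some $\psi$. Thus
$$
\psi(\sigma_{t+1})=\xi_t+e^{i\omega}\psi(\sigma_t)\quad\text{a.s.}
$$
Fix a typical value $s$ of $\sigma_t$ and let $Z_t$ range over large values. Then $\xi_t$ equals its value $b$ on the top cell, while $\sigma_{t+1}$ sweeps out a half-line. So $\psi=b+e^{i\omega}\psi(s)$ almost everywhere near $+\infty$. It follows that $\psi(\sigma_t)$, and hence $\xi_t$, is almost surely constant. This is a contradiction. $\square$

### 4.2. Proof of Theorem 3.1

The divergence $D$ is jointly convex and weakly lower semicontinuous. Hence $I$ is convex and lower semicontinuous, and it attains its minimum $I_*$ on the weakly compact set $\mathcal M$. Put
$$
I_1=I(R')+1,\qquad r=\frac{\varepsilon}{2(1+\varepsilon)},\qquad C_0=\frac{4I_1}r,
$$
so that $B=C_0\sum_hh\|\gamma_h\|_\infty$. Mixing $R'$ with the i.i.d. law shows that $I_*\le I_1$.

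Let $\rho$ be a law on $[0,1]^n$ with uniform margins and bivariate densities $c_{t,s}$. Concatenate independent copies of $\rho$ and apply a uniform random shift. The resulting law $\rho^\infty\in\mathcal S$ satisfies
$$
I(\rho^\infty)\le\frac{D(\rho\|\lambda^n)}n,\qquad \gamma_h(\rho^\infty)=\frac1n\sum_{s=1}^{n-h}(c_{s+h,s}-1).\tag{3}
$$

**Lemma 4.1.** *Let $\eta_1,\eta_2,\dots$ be centred, with $d=\sum_h\|\eta_h\|_\infty\le r$. Then there is $R\in\mathcal S$ with $\gamma_h(R)=\gamma_h+\eta_h$ for all $h$ and*
$$
I(R)\le(1-d/r)I_*+(d/r)I_1\le I_1 .
$$

*Proof.* We may assume $d>0$. If $\eta_h\ne0$, let $\rho_h$ be the law on $[0,1]^{2h}$ under which the pairs $(U_{s+h},U_s)$, $s\le h$, are independent with density $1+\eta_h/\|\eta_h\|_\infty$. By (3), $I(\rho_h^\infty)\le1$, and the only non-zero lag function of $\rho_h^\infty$ is $\eta_h/(2\|\eta_h\|_\infty)$, at lag $h$.

Let $R''$ be the mixture of the $\rho_h^\infty$ with weights $\|\eta_h\|_\infty/d$. Then $(R'+\varepsilon R'')/(1+\varepsilon)$ has lag functions $\gamma_h+(r/d)\eta_h$ and $I\le I_1$. Mix this law, with weight $d/r$, with a minimizer in $\mathcal M$. $\square$

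**Lemma 4.2.** *Fix a grid and an order $p$, and let $\eta$ be as in Lemma 4.1 with $d<r$. Then the Burg fit $Q^\theta$ to the cell averages of $\gamma_h+\eta_h$, $h\le p$, exists, and $I(Q^\theta)\le I_*+dI_1/r$. If $\eta=0$, then $\|J_h\|_1\le C_0$ for all $h$, and every $R\in\mathcal S$ with bounded copula densities satisfies*
$$
I(R)\ge I(Q^\theta)+\sum_{h\le p}\langle J_h,\gamma_h(R)-\gamma_h\rangle .\tag{4}
$$

*Proof.* Put $\ell(\theta)=\sum_{h\le p}\langle J_h,\gamma_h+\eta_h\rangle$. For every $\theta\ne0$ there is a stationary $R$ with $I(R)<\infty$ and $\mathbb E_R\phi_\theta>\ell(\theta)$. Indeed, if some $J_h\neq0$, apply Lemma 4.1 with $\eta_h$ replaced by $\eta_h+tJ_h$ for small $t>0$. Otherwise take an i.i.d. sequence that is uniform on a cell where $\mu>0$.

So the convex function $\Psi-\ell$ tends to infinity along every ray and attains its minimum. Its gradient vanishes there, which says that $Q^\theta$ is the Burg fit. The bound on $I(Q^\theta)$ and inequality (4) follow from (1) and Lemma 4.1.

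For $\eta=0$, apply (4) to the law given by Lemma 4.1 for the following perturbation at lag $h$ alone: $(r/4)\operatorname{sign}J_h$, centred in both arguments. Its supremum norm is at most $r$, and we obtain $(r/4)\|J_h\|_1\le I_1$. $\square$

**Step 1. The cost of a cut.** Let $Q_k$ be the Burg fit of order $k$ to the cell averages of $\gamma$ on the grid $\{j2^{-k}\}$, with interactions $J_h^k$. We have $I(Q_k)\le I_*$, and every weak limit point of $(Q_k)$ lies in $\mathcal M$. Hence $I(Q_k)\to I_*$, and all limit points are minimizers. Letting $k\to\infty$ in (4) gives
$$
I(R)\ge I_*-C_0\sum_h\|\gamma_h(R)-\gamma_h\|_\infty .\tag{5}
$$

Now let $R\in\mathcal M$, and let $\rho$ be any mixture of the laws $R_{[1,j]}\otimes R_{[j+1,n]}$, $1\le j\le n$. By (3), $\gamma_h(\rho^\infty)=\kappa_h\gamma_h$ with $1-2h/n\le\kappa_h\le1$. Thus (5) yields
$$
D(\rho\|\lambda^n)\ge nI_*-2B .\tag{6}
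$$

**Step 2. Uniqueness.** We show that every minimizer $R$ is ergodic. Let $n=(m+1)L$ and put $\rho_j=R_{[1,jL]}\otimes R_{[jL+1,n]}$. Draw $S$ uniformly from $\{1,\dots,m\}$, and then draw $U_{[1,n]}$ from $\rho_S$. Let $\rho$ be the resulting law of $U_{[1,n]}$. Since $D(\rho_j\|\lambda^n)=D_{jL}(R)+D_{n-jL}(R)\le nI_*$, inequality (6) gives
$$
\operatorname{MI}(S;U_{[1,n]})=\frac1m\sum_{j=1}^mD(\rho_j\|\lambda^n)-D(\rho\|\lambda^n)\le2B .\tag{7}
$$

Suppose that $R$ is not ergodic. Then some bounded function $g$ of finitely many coordinates has a non-constant ergodic average $g^*$. Choose $c$ with $R(g^*=c)=0$ and $\vartheta=R(g^*>c)\in(0,1)$. Let $\xi_i$ indicate that the average of the translates of $g$ within the $i$-th block of length $L$ exceeds $c$.

Under $\rho_j$, as $L\to\infty$, the vector $(\xi_1,\dots,\xi_{m+1})$ converges in law to $j$ copies of $\zeta$ followed by $m+1-j$ copies of $\zeta'$, where $\zeta,\zeta'$ are independent Bernoulli($\vartheta$) variables. The limit reveals $j$ if $\zeta\ne\zeta'$ and carries no information about $j$ otherwise. Hence
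$$
\operatorname{MI}(S;\xi_1,\dots,\xi_{m+1})\to2\vartheta(1-\vartheta)\log m ,
$$
which contradicts (7) for large $m$.

The minimizers form a convex set, and the midpoint of two distinct stationary laws is not ergodic. So there is a single minimizer $Q$, and $Q_k\to Q$ weakly. This proves (a).

**Step 3. Information bounds and mixing.** For an interval $\Lambda$, let $W_\Lambda$ be the sum of $J^k_{t-s}(U_t,U_s)$ over pairs $s<t$ with exactly one member in $\Lambda$. Put $\Pi=(Q_k)_\Lambda\otimes(Q_k)_{\Lambda^c}$. By (2) and the Markov property,
$$
\mathcal L:=\log\frac{dQ_k}{d\Pi}=W_\Lambda+g(U_\Lambda)+g'(U_{\Lambda^c})
$$
with bounded $g,g'$. These two functions have the same expectations under $Q_k$ and $\Pi$, while $\mathbb E_\Pi W_\Lambda=0$. The sum $W_\Lambda$ has at most $2h$ terms of lag $h$, each with $Q_k$-expectation $\langle J_h^k,\gamma_h\rangle$. Therefore
$$
\Delta(Q_k,\Pi)=\mathbb E_{Q_k}W_\Lambda\le2B .
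$$
Lower semicontinuity gives the bound in (b). For finite $\Lambda$, the same argument with all pairs that meet $\Lambda$ gives
$$
\Delta(Q,\lambda^\Lambda\otimes Q_{\Lambda^c})\le2|\Lambda|B .\tag{8}
$$

We also need an $L^1$ bound. Since $\mathbb E_\Pi e^{\mathcal L}=\mathbb E_{Q_k}e^{-\mathcal L}=1$, the expectation of $|\mathcal L|$ is at most $2B+2$ under both laws. Moreover, because the $J_h^k$ are centred,
$$
W_\Lambda=\mathcal L-\mathbb E_\Pi[\mathcal L\mid U_\Lambda]-\mathbb E_\Pi[\mathcal L\mid U_{\Lambda^c}]+\mathbb E_\Pi\mathcal L .
$$
Consequently
$$
\mathbb E_{Q_k}|W_\Lambda|\le8(B+1).\tag{9}
$$

To prove mixing we use a standard tail argument; compare [4]. Let $\mathcal F_\infty=\bigcap_n\sigma(U_t:t\ge n)$. Under $Q$, the quantity $\operatorname{MI}(U_{\le t};\mathcal F_\infty)$ is finite and, by stationarity, does not depend on $t$. By the chain rule, $U_{[1,t]}$ and $\mathcal F_\infty$ are conditionally independent given $U_{\le0}$.

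Letting $t\to\infty$ shows that each $A\in\mathcal F_\infty$ agrees $Q$-almost surely with an event $A'$ of the past. The product law of past and future is absolutely continuous with respect to $Q$, and it gives $A\triangle A'$ probability $2Q(A)(1-Q(A))$. Hence $\mathcal F_\infty$ is trivial.

Let $\chi(x,y)$ be the density of $Q$ with respect to that product law. The corresponding density for $(U_{\le0},U_{\ge n})$ is $\mathbb E_Q[\chi(x,U_{>0})\mid U_{\ge n}]$. For almost every $x$ it tends to $1$ in $L^1$, by reverse martingale convergence. Dominated convergence in $x$ shows that $Q$ is $\beta$-mixing. This proves (b).

**Step 4. Convergence in total variation.** Pass to any subsequence along which $e_n=\lim_kD_n(Q_k)-D_n(Q)$ exists for all $n$. Lower semicontinuity, the bound $D_n(Q_k)\le nI_*$ and (6) give $0\le e_n\le2B$. The difference $D_{2n}-2D_n$ is a mutual information and hence lower semicontinuous. Thus $e_{2n}\ge2e_n$, which forces $e_n=0$. We conclude that
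$$
D_n(Q_k)\to D_n(Q)\quad\text{for every }n.\tag{10}
$$
The Jensen–Shannon divergence of the two laws on $[1,n]$ is $\frac12D_n(Q_k)+\frac12D_n(Q)-D_n(\frac12Q_k+\frac12Q)$. By (10) and lower semicontinuity it tends to zero. By Pinsker's inequality, all finite-dimensional laws converge in total variation.

**Step 5. The limit is pairwise.** Fix $\Lambda=[1,m]$ and write $x=U_{\Lambda^c}$. Let $x^-$ and $x^+$ be its parts to the left and right of $\Lambda$, and let $x^N$ consist of the $N$ nearest coordinates on each side. Denote conditional densities of $U_\Lambda$ by $q_k$ under $Q_k$ and by $q$ under $Q$. By (8), for almost every $x$ the density $q(\cdot\mid x)$ exists and has a $\lambda^m$-integrable logarithm.

We first show that distant coordinates on one side carry little information. Under $Q_k$,
$$
\operatorname{MI}(U_\Lambda;x^-\mid x^N)\le\operatorname{MI}(U_{[1,m+N]};U_{\le-N}\mid U_{[1-N,0]})=(m+N)I(Q_k)-D_{m+2N}(Q_k)+D_N(Q_k).
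$$
By time reversal the same bound holds for $x^+$. By (10), the right side tends to $\mathcal E_{m+2N}-\mathcal E_N$, where $\mathcal E_n=nI_*-D_n(Q)$. This sequence is non-decreasing and, by (6), bounded. We can therefore let $N=N_k\to\infty$ so slowly that
$$
\operatorname{MI}(U_\Lambda;x^\pm\mid x^N)\to0\ \text{ under }Q_k,\qquad\big\|(Q_k)_{[1-N,m+N]}-Q_{[1-N,m+N]}\big\|_{TV}\to0 .\tag{11}
$$

Independence from each side does not in general imply independence from both. Here it does, because the two sides enter the log-density additively. Under $Q_k$, draw $U'$ from $q_k(\cdot\mid x^N)$, conditionally independently of everything else given $x^N$. The log-likelihood ratio of the law of $(x,U_\Lambda,U')$ against that of $(x,U',U_\Lambda)$ is
$$
Z=\log\frac{q_k(U_\Lambda\mid x)\,q_k(U'\mid x^N)}{q_k(U'\mid x)\,q_k(U_\Lambda\mid x^N)}=Z^0+Z^-+Z^+,\qquad \mathbb Ee^{-Z}=1 .
$$
Here $Z^\pm=W^\pm(U_\Lambda,x^\pm)-W^\pm(U',x^\pm)$, where $W^\pm$ is the sum of the interactions between $\Lambda$ and the corresponding half-line. The remainder $Z^0$ is a function of $(x^N,U_\Lambda,U')$ that changes sign when $U_\Lambda$ and $U'$ are exchanged. Its law is therefore symmetric.

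We have $2W^-=W_\Lambda+W_{(-\infty,0]}-W_{[m+1,\infty)}$, and similarly for $W^+$. By (9), the variables $W^\pm(U_\Lambda,x^\pm)$ are bounded in $L^1$. By (11) and Pinsker's inequality, their laws are within $o(1)$ in total variation of those of $W^\pm(U',x^\pm)$. So $Z^\pm$ are tight. The negative part of $Z$ is tight, hence so is that of $Z^0$, and by symmetry $Z^0$ is tight.

Consider any joint limit in law of all these variables. In the limit, each $Z^\pm$ is a difference of two integrable variables with the same law, so it has mean zero. By Fatou's lemma, $\mathbb Ee^{-Z}\le1$. Hence the negative parts of $Z$ and $Z^0$ are integrable, and by symmetry $Z^0$ is integrable with mean zero. Therefore $\mathbb E(e^{-Z}-1+Z)\le0$, which means $Z=0$.

We have shown that $Z\to0$ in probability. The total variation distance $\mathbb E(1-e^{-Z})_+$ between the two laws therefore tends to zero. Dropping the last coordinate gives
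$$
\mathbb E_{Q_k}\|q_k(\cdot\mid x)-q_k(\cdot\mid x^N)\|_1\to0 .\tag{12}
$$

By (11) we can couple $x_k\sim(Q_k)_{\Lambda^c}$ with a single $x\sim Q_{\Lambda^c}$ so that $x_k^N=x^N$ with probability tending to one. Combining (11), (12) and martingale convergence of $q(\cdot\mid x^N)$, we get
$$
\mathbb E\|q_k(\cdot\mid x_k)-q(\cdot\mid x)\|_1\to0 .
$$
Since $q(\cdot\mid x)>0$ almost everywhere, the logarithms converge in measure.

For $s<t$ in $\Lambda$ and $h=t-s$, the mixed difference of $\log q_k(\cdot\mid x_k)$ in coordinates $t$ and $s$ is
$$
J_h^k(u,v)-J_h^k(u',v)-J_h^k(u,v')+J_h^k(u',v').\tag{13}
$$
Thus (13) converges in measure to the mixed difference of $\log q(\cdot\mid x)$. The latter therefore depends only on $h,u,u',v,v'$. It is integrable, by Fatou's lemma and Lemma 4.2.

Pass to a subsequence along which (13) converges almost everywhere, and fix a typical $(u',v')$. Let $J_h(u,v)$ be the limit, centred in both arguments. Mixed differences are unaffected by adding functions of one argument, so the mixed differences of $J_h$ equal the limit of (13). In particular, $J_h$ does not depend on $\Lambda$.

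All mixed differences of $\log q(\cdot\mid x)-\sum_{s<t}J_{t-s}(u_t,u_s)$ now vanish almost everywhere, so this function has the form $\sum_tz_t(u_t)$. It is $\lambda^m$-integrable, and by Fubini's theorem so is each $z_t$. Hence $Q$ is pairwise. It satisfies the $o(n)$ condition by (b).

**Step 6. Uniqueness among pairwise laws.** Let $R$ be as in (c), let $\Lambda=[1,n]$, and let $q_R(\cdot\mid x)$ be its conditional density. For fixed $x$, $\log q_R(\cdot\mid x)$ is a sum of integrable functions of one or two coordinates. The laws $Q$ and $R$ have the same bounded bivariate densities. Therefore
$$
D_n(Q)\ge\int\log q_R(\cdot\mid x)\,dQ_\Lambda=\int\log q_R(\cdot\mid x)\,dR_\Lambda=D_n(R)-D\big(R_\Lambda\,\|\,q_R(\cdot\mid x)\big).
$$
Averaging over $x\sim R_{\Lambda^c}$ gives $D_n(Q)\ge D_n(R)-o(n)$. So $R$ is a minimizer, and $R=Q$ by (a). $\square$

### 4.3. Proof of Theorem 3.2

Condition (S) for $\bar\gamma$ is immediate from (C). To prove (R), let $Y_t$ be the cell of $U_t$, write $V_t=v(Y_t)$, and put $\Gamma_h=\mathbb EV_hV_0^\top$. The matrix $\Gamma_h$ and the step function $\bar\gamma_h$ determine each other linearly. Below, $C$ denotes constants that do not depend on $n$.

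Let $\mathcal R\subset\ell^1(\mathbb N;\mathbb R^{K\times K})$ be the set of summable autocovariance sequences of $(V_t)$ under laws in $\mathcal S$. It is convex and contains $\Gamma$. It also contains a ball around zero, by the construction of $R''$ in Lemma 4.1, which does not use (R). Every law $\bar R$ has $I(\bar R)<\infty$, so it suffices to show that $\Gamma$ is an interior point of $\mathcal R$.

Suppose that it is not. By the Hahn–Banach theorem there is a bounded sequence of matrices $J\ne0$ such that
$$
\sum_{h\ge1}\operatorname{tr}(J_h^\top\Gamma'_h)\le\sum_{h\ge1}\operatorname{tr}(J_h^\top\Gamma_h)=:M\qquad\text{for all }\Gamma'\in\mathcal R .
$$

**Step 1. A non-negative quadratic form with bounded mean.** Put
$$
H_n(y)=\sum_{1\le s<t\le n}v(y_t)^\top J_{t-s}v(y_s).
$$
By (3), $\mathbb E_\rho H_n\le nM$ for every law $\rho$ on sequences of $n$ cells with $\mathbb E_\rho V_t=0$ for all $t$. Linear programming duality provides vectors $\mu_{n,t}$ such that
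$$
G_n(y):=nM-H_n(y)-\sum_{t=1}^n\mu_{n,t}^\top v(y_t)\ge0\qquad\text{for all }y.
$$
Under the law of the data,
$$
\mathbb EG_n=\sum_{h\ge1}\min(h,n)\operatorname{tr}(J_h^\top\Gamma_h)\le C .\tag{14}
$$
Hence $\mathbb E[G_nV_u]$ is bounded uniformly in $u$ and $n$. So is $\mathbb E[H_nV_u]$, because third cumulants are summable. It follows that $\sum_t\Gamma_{u-t}\mu_{n,t}$ is uniformly bounded.

By (N) and continuity of $f$, the eigenvalues of the block Toeplitz matrices $(\Gamma_{u-t})_{u,t\le n}$ are bounded away from zero. Thus $\sum_t|\mu_{n,t}|^2\le Cn$, and
$$
\sum_t|\mu_{n,t}|\le Cn,\qquad \max_yG_n(y)\le Cn^2 .\tag{15}
$$

**Step 2. The sequence $J$ is summable.** Fix $k\ge1$ and put $T_n=\sum_{u=1}^{n-k}(V_{u+k}V_u^\top-\Gamma_k)$. By (C) and the product formula for cumulants [5, Theorem 2.3.2], all cumulants of $T_n$ are $O(n)$. Hence $\mathbb E\|T_n\|^{12}=O(n^6)$. Since $\|T_n\|\le Cn$, (14) and (15) give
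$$
\|\mathbb E[G_nT_n]\|\le n^{3/4}\,\mathbb EG_n+Cn^3\,\mathbb P(\|T_n\|>n^{3/4})=O(n^{3/4}).
$$

Set $J_0=0$ and $J_{-h}=J_h^\top$. Expanding into cumulants,
$$
-\mathbb E[G_nT_n]=\sum_{u=1}^{n-k}\sum_{s,t=1}^n\Gamma_{u+k-t}J_{t-s}\Gamma_{s-u}+\mathrm{Rem}_{n,k}.
$$
The remainder consists of fourth cumulants weighted by $J$ and third cumulants weighted by $\mu_{n,t}$. Each of these cumulants involves both $V_u$ and $V_{u+k}$. By (C) and (15), $\|\mathrm{Rem}_{n,k}\|\le nb_k$ for a summable sequence $(b_k)$.

Divide by $n$ and let $n\to\infty$. This yields $\|(\Gamma*J*\Gamma)_k\|\le b_k$, where $*$ denotes convolution. Transposition gives the same bound at $-k$, so $\Gamma*J*\Gamma\in\ell^1$. By (N) and Wiener's lemma, $\Gamma$ has a convolution inverse in $\ell^1$. Hence $J\in\ell^1$.

**Step 3. A contradiction.** Choose $k\ge1$ with $J_k\ne0$. The differences $v(a)-v(a')$ span $\mathbb R^K$, so there are cells $a,a',b,b'$ with
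$$
(v(b)-v(b'))^\top J_k(v(a)-v(a'))=4\kappa>0 .
$$
Since $J\in\ell^1$, we can choose $L$ such that altering two sites changes their interactions at lags above $L$ by at most $\kappa$ in total.

Take a window $[s-L,s+k+L]\subset[1,n]$. Consider the four words with $a$ or $a'$ at site $s$, with $b$ or $b'$ at site $s+k$, and with one fixed cell elsewhere. For each word, add up the terms of $H_n+\sum_t\mu_{n,t}^\top v(y_t)$ that involve only sites of the window. The alternating sum of the four values is $4\kappa$, so two of them differ by at least $2\kappa$. Hence there is a word $w_s$ whose replacement by another of the four lowers $G_n$ by at least $\kappa$, whatever the values outside the window.

Take $\lfloor n/(2L+k+1)\rfloor$ disjoint windows and carry out all available replacements in turn. Since $G_n\ge0$ throughout,
$$
G_n(Y)\ge\kappa\cdot\#\{\text{windows on which }Y\text{ equals }w_s\}.
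$$
By (N), the expectation of the right side grows linearly in $n$. This contradicts (14) and proves (R).

**Step 4. Conclusion.** For $R\in\mathcal S$ we have $D_n(R)-D_n(\bar R)=D(R_{[1,n]}\|\bar R_{[1,n]})$. This sequence is superadditive, because passing to cells lowers the mutual information between blocks. Therefore
$$
I(R)-I(\bar R)=\sup_n\frac1nD(R_{[1,n]}\|\bar R_{[1,n]}),\tag{16}
$$
which is positive unless $R=\bar R$. If the spectrum of $R$ equals $f$ on $\mathcal T^2$, then $\bar R$ has lag functions $\bar\gamma_h$. The remaining claims follow from Theorem 3.1 applied to $\bar\gamma$. $\square$

### 4.4. Proof of Theorem 3.3

In case (ii), replace $\gamma$ by $\bar\gamma$. By Theorem 3.2, (S) and (R) then hold in both cases.

**Step 1. The estimation error.** By (C), the relative frequency with which $(U_{t+h},U_t)$ falls in a given pair of cells has variance at most $C/n$, uniformly in the cells and in $h\le p_n$. There are at most $w_n^{-2}$ pairs of cells. So for each $h$ the largest error has expectation at most $Cw_n^{-1}n^{-1/2}$.

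To account for ranks, put $\delta=A(nw_n)^{-1/2}$ with $A$ large. By Chebyshev's inequality, with probability at least $1-C/A^2$ the empirical distribution function of the $U_t$ has error below $\delta$ at all points $\tau\pm\delta$, $\tau\in\mathcal T_n$. On this event, $\hat F_n(X_t)$ and $U_t$ lie in different cells only if $U_t$ is within $\delta$ of the grid. The expected proportion of such $t$ is at most $2\delta/w_n$.

Passing from frequencies to centred densities costs a factor of at most $4w_n^{-2}$. Thus
$$
d_n:=\sum_{h\le p_n}\|\hat\gamma_h-\bar\gamma_h\|_\infty=O_{\mathbb P}(p_nw_n^{-7/2}n^{-1/2})=o_{\mathbb P}(1).
$$
By the subsequence criterion for convergence in probability, we may argue along a realization with $d_n\to0$.

**Step 2. Weak convergence.** Apply Lemma 4.2 with $\eta_h=\hat\gamma_h-\bar\gamma_h$ for $h\le p_n$ and $\eta_h=0$ otherwise. It shows that $\hat Q_n$ exists for large $n$ and that $\limsup I(\hat Q_n)\le I_*$. Every weak limit point of $(\hat Q_n)$ lies in $\mathcal M$ and is a minimizer. By Theorem 3.1(a), $\hat Q_n\to Q$.

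**Step 3. Convergence of spectra.** Fix any grid, and let bars now refer to it. The right side of (16) is lower semicontinuous on $\mathcal S$. Hence
$$
\limsup_n I(\bar{\hat Q}_n)\le I_*-\big(I(Q)-I(\bar Q)\big)=I(\bar Q).
$$
Together with lower semicontinuity of $I$, this gives $I(\bar{\hat Q}_n)\to I(\bar Q)$. So the cell processes of $\hat Q_n$ converge to that of $Q$ both weakly and in Shannon entropy rate.

We now use a theorem from Ornstein's theory [24, Chapter IV]: a stationary $\beta$-mixing (weak Bernoulli) process with finitely many values is finitely determined. That is, if ergodic processes converge to it weakly and in entropy rate, then they admit stationary couplings with it whose probability $\delta_n$ of disagreement at time zero tends to zero. By Theorem 3.1(b), this applies to the cell process of $Q$.

For jointly stationary centred sequences $\xi$ and $\zeta$, the cross-spectral measure has total variation at most $\|\xi_0\|_2\|\zeta_0\|_2$. Apply this on the coupling, exchanging one indicator sequence at a time. For levels on the grid it gives
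$$
\int_{-\pi}^{\pi}|\hat f_{\boldsymbol\tau}(\omega)-f_{\boldsymbol\tau}(\omega)|\,d\omega\le2\sqrt{\delta_n}\to0 .
$$
This settles case (ii). The same inequality shows that moving both levels by at most $\delta$ changes any copula spectral density by at most $2\sqrt\delta$ in $L^1$. Since the fixed grid can be taken arbitrarily fine, case (i) follows. $\square$
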